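\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\hh}{\mathcal H}
\newcommand{\ii}{\mathcal I}
\newcommand{\xx}{\mathbf x}
\newcommand{\KK}{\mathbf K}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Learning Singular Sets with Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a set which is not a manifold can be learned from random samples. For sets described locally by analytic equations and inequalities, we show that the only obstacle to exponential convergence is a free boundary, that is, a place where the set is a manifold with boundary. In its absence, a single estimator with no tuning parameters recovers a $d$-dimensional set from $n$ samples with Hausdorff error $\exp(-cn^{1/d})$. Edges, corners, cusps, self-intersections and parts of different dimensions are all allowed. This order is optimal near every such set, whereas a free boundary forces an error of order at least $1/n$. The estimator is obtained by pruning the spectral support estimator of De Vito, Rosasco and Toigo, used with the Gaussian kernel. For $C^\infty$ deformations of the same sets, the method attains every polynomial rate.
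\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about the number of samples needed to locate the support of a probability distribution to a given accuracy. The answer is well understood for smooth manifolds. Many natural supports, however, have singularities: the surface of a solid with sharp edges, a branching network of curves, a union of manifolds that cross or touch.

De Vito, Rosasco and Toigo \cite{DRT} introduced an approach designed to do without the manifold assumption. They describe a set through the functions of a reproducing kernel Hilbert space that vanish on it, and say that the kernel \emph{separates} the set if these functions have no other common zero. They derive a spectral estimator and prove that it is consistent in Hausdorff distance whenever the support is separated. Their analysis gives no rate for this distance. It also sets the Gaussian kernel aside, since its functions are analytic and fail to separate many closed sets.

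We show that this implicit description leads to an optimal theory for a large class of singular sets, and that the Gaussian kernel is well suited to it. By analyticity, the spectral estimator interpolates between the samples with exponential accuracy. For the same reason it may continue each piece of the support past the singularities where that piece ends. Our main observation is that the derivatives of the same kernel functions reveal where these continuations must be cut.

Section~\ref{sec:geo} contains the geometric results, and Section~\ref{sec:ker} the results on kernels and random samples. The estimator is defined in Section~\ref{sec:alg}. Upper and lower bounds are proved in Section~\ref{sec:err}, and Section~\ref{sec:per} discusses limitations and open questions. The known theorems that we use are stated in the Appendix.

\subsection{Summary of main results}

Let $x_1,\dots,x_n$ be drawn independently from a distribution $\rho$ on $\R^D$ with compact support $S$, and let $d_H$ be the Euclidean Hausdorff distance. We suppose that $S$ is \emph{semianalytic}, that is, locally described by finitely many analytic equations and inequalities, and we write $d$ for its dimension. We also suppose that $\rho$ has a density bounded from below on each part of $S$, with respect to the volume of the corresponding dimension. There is no assumption on reach, angles or transversality.

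A point of $S$ is a \emph{free boundary point} if, near it, $S$ is an analytic manifold with boundary and the point lies on that boundary. A disc has such points. A sphere, the surface of a cube, the union of the edges of a cube and a cardioid have none.

Our main result, Theorem~\ref{thm:main}, provides an estimator $X_n$, depending on the sample alone, with the following property. If $S$ has no free boundary point, then for some $c>0$, almost surely,
\begin{equation}\label{eq:main}
d_H(X_n,S)\le \exp\bigl(-c\,n^{1/d}\bigr)\qquad\text{for all large }n .
\end{equation}
Thus accuracy $\eps$ costs $O(\log^d(1/\eps))$ samples. The bound also holds at the singular points, although typically no sample comes nearly that close to them. The singularities affect only the constant $c$ and the sample size from which the bound applies.

Two lower bounds complete the picture. By Theorem~\ref{thm:low}, for every such $S$, every estimator and every $c>0$, there is a small analytic deformation of $S$ on which \eqref{eq:main} fails for all large $n$. Hence the order $n^{1/d}$ is optimal. By Proposition~\ref{prop:free}, if $S$ has a free boundary, then no estimator has error $o(1/n)$ for more than a null set of positions of that boundary.

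We prove two further upper bounds. If $S$ is described by equations only, Theorem~\ref{thm:an} shows that the estimator of \cite{DRT}, with a Gaussian kernel and suitable parameters, satisfies \eqref{eq:main} without any pruning. If the support is the image of a set without free boundary under a $C^\infty$ diffeomorphism, Theorem~\ref{thm:smooth} gives the rate $n^{-j}$ for arbitrarily large $j$.

The boundary of a square explains the method. Near a corner, $S$ consists of two half-axes of the $(u,v)$ plane. The sample determines a family $\ii$ of kernel functions which are exponentially small on all of $S$, and which includes localized multiples of $uv$. Their approximate common zeros lie very close to the cross $uv=0$, and may include two spurious branches. Along the sides of the square some function of $\ii$ has a sizable gradient. At the corner none has, because both partial derivatives must be small. If we delete the points where all gradients are small, the spurious branches become disconnected from the data and can be discarded.

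\subsection{State of the art}

{\bf Support and Manifold Estimation.}
The union of balls of Devroye and Wise \cite{DW} has Hausdorff error of order $(\log n/n)^{1/d}$ when balls of radius $r$ centered on the support have mass at least of order $r^d$. The minimax rate for $C^2$ manifolds is $(\log n/n)^{2/d}$ \cite{GPVW,KZ}, and it can be reached adaptively \cite{Divol}. For $C^k$ manifolds with positive reach, local polynomials give $(\log n/n)^{k/d}$ \cite{AL}. That boundaries slow down estimation is well known \cite{MT,AAL}.

\noindent{\bf Singular Sets.}
The closest statistical result is that of Aamari and Berenfeld \cite{AB}, who recover mixtures of immersed $C^2$ manifolds, one dimension at a time, at rate $(\log n/n)^{2/d}$. In numerical analysis, the idea of locating a corner to high order by extrapolating the adjacent pieces goes back to Harten \cite{Harten}; see \cite{ACDD,LL} for results on graphs of piecewise smooth functions. We know of no earlier result that improves on the sample spacing for general semianalytic sets without free boundary.

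\noindent{\bf Spectral Methods.}
The estimator of \cite{DRT} is further analyzed in \cite{RCR,RDVO}. Its polynomial counterpart is the empirical Christoffel function \cite{LP}, for which rates close to $n^{-1/(D+2)}$ are proved in \cite{VBP} on smooth full-dimensional domains. Exponential convergence of Gaussian interpolation on a known domain is classical \cite{RZ,Wendland}.

\noindent{\bf Algebraic Sets.}
Algebraic sets of known degree can be recovered from finitely many samples by linear algebra \cite{BKSW,PPL}. Approximate vanishing ideals are studied in \cite{HKPP,VCA}, and gradients of vanishing polynomials are used in \cite{VMS} to split a union of subspaces. We borrow both ideas. In our setting, however, the equations are only local and have no finite degree, and the support may be a proper part of their zero set.

\section{Layers, Equations and Singularities of Semianalytic Sets}\label{sec:geo}

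A set $S\subset\R^D$ is \emph{semianalytic} if every point of $\R^D$ has a neighborhood in which $S$ is a finite union of sets $\{g=0,h_1>0,\dots,h_l>0\}$, with $g,h_1,\dots,h_l$ real analytic. It is \emph{analytic} if it is locally of the form $\{g=0\}$. A point of $S$ is \emph{$k$-regular} if, near it, $S$ is an analytic submanifold of dimension $k$.

\begin{defn}
Let $S$ be compact and semianalytic. The \emph{layer} $S_k$ is the closure of the set of $k$-regular points. A point $x\in S$ is a \emph{free boundary point} if, for some $k\ge1$, there are analytic coordinates centered at $x$ in which $S$ is $\R^{k-1}\times[0,\infty)\times\{0\}$.
\end{defn}

We write $S_{>k}$, $S_{\le k}$, and so on, for unions of layers, and $\vol_k$ for the $k$-dimensional Hausdorff measure.

\begin{assm}\label{A}
The distribution $\rho$ and its support $S$ satisfy the following conditions:
\begin{enumerate}[a)]
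\item $S$ is compact and semianalytic, of dimension $d\ge1$;
\item there is $a>0$ such that $\rho(E)\ge a\vol_k(E\cap S_k)$ for all Borel sets $E$ and all $k$;
\item $S$ has no free boundary point.
\end{enumerate}
\end{assm}

Assumption~\ref{A} is in force unless we say otherwise. The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. The distance to the empty set is $+\infty$, and $\sigma_p(L)$ is the $p$-th largest singular value of a linear map $L$. A set is \emph{$t$-dense} in $A$ if every point of $A$ is within distance $t$ of it. The labels (G1)--(G5) and (P1)--(P4), and the word \emph{definable}, refer to the Appendix.

By (G1) the layers are semianalytic and cover $S$. If $l\ne k$, then $S_l$ contains no $k$-regular point, so that
\begin{equation}\label{eq:dim}
\dim(S_k\cap S_l)<\min\{k,l\}.
\end{equation}
In the rest of this section we fix $k\ge1$ with $S_k\neq\emptyset$. We let $\Sigma_k$ be the compact set of points of $S_k$ which are not regular points of the set $S_k$, and we put
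\[
b_k(x)=\min\{1,\dist(x,S_{>k})\}.
\]

\subsection{Detecting the Singular Points}

The absence of a free boundary enters our proofs only through the next lemma.

\begin{lem}\label{lem:free}
Let $x\in S_k\setminus S_{>k}$. If, near $x$, the layer $S_k$ is contained in an analytic manifold of dimension $k$, then $x\notin\Sigma_k$.
\end{lem}
\begin{proof}
Let $B$ be a small coordinate ball of that manifold around $x$, disjoint from $S_{>k}$. The set $S_k\cap B$ is the closure in $B$ of its interior. Suppose that it is not all of $B$. Its frontier then disconnects $B$, and so has dimension $k-1$. By \eqref{eq:dim}, there is a point $y\notin S_{<k}$ near which this frontier is an analytic hypersurface of $B$. Near $y$, each side of the hypersurface is either contained in $S_k$ or disjoint from it. Exactly one side is contained in $S_k$, because $y$ is a limit of interior points and is not itself interior. Since $S=S_k$ near $y$, this is a free boundary point, a contradiction.
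\end{proof}

With $k=D$ the lemma says that the compact set $S_D$ is open, hence empty. Therefore $d<D$.

We now show that the Jacobian criterion for singular points survives when functions vanish on the layer only approximately.

\begin{prop}\label{prop:sing}
There is an integer $N\ge2$ with the following property. If the components of $f:\R^D\to\R^{D-k}$ have $C^N$ norm at most $1$ on a ball containing $S$, then
\[
b_k(x)\,\sigma_{D-k}(df(x))\le C\Bigl(\sup_{S_k}|f|\Bigr)^{c}\qquad\forall x\in\Sigma_k .
\]
\end{prop}
\begin{proof}
Take $N\ge 2$ from (G5), applied to $S_k$. Let $\mathcal P$ be the set of polynomial maps $\R^D\to\R^{D-k}$ of degree less than $N$ with coefficients in $[-1,1]$. For a suitable constant $M$, the Taylor polynomial $P\in\mathcal P$ of $f$ at $x$ satisfies $|f(y)-P(y-x)|\le M|y-x|^N$ on $S$. On the compact set $\Sigma_k\times\mathcal P$, consider the continuous definable functions
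\[
\psi(x,P)=\max_{y\in S_k}\bigl(|P(y-x)|-M|y-x|^N\bigr)_+,\qquad
\chi(x,P)=b_k(x)\,\sigma_{D-k}(dP(0)).
\]
Suppose that $\psi(x,P)=0$ and $\chi(x,P)>0$. By (G5), there are $D-k$ analytic functions which vanish on $S_k$ near $x$ and have independent differentials at $x$. Since $b_k(x)>0$, Lemma~\ref{lem:free} gives $x\notin\Sigma_k$, a contradiction. So $\chi$ vanishes wherever $\psi$ does, and (G2) gives $\chi\le C\psi^c$. For the Taylor polynomial of $f$ we have $\psi(x,P)\le\sup_{S_k}|f|$.
\end{proof}

Away from the singular points, the curvature is polynomially bounded.

\begin{lem}\label{lem:tan}
For all small $t>0$, if $x\in S_k$ and $\dist(x,\Sigma_k)\ge t$, then
\[
\dist(x+v,S_k)\le t^{-C}|v|^2\qquad\forall v\in T_xS_k .
\]
\end{lem}
\begin{proof}
Let $M(t)$ be the least constant that can replace $t^{-C}$. It is finite, because the points $x$ in question form a compact subset of a manifold, and because $\dist(x+v,S_k)\le|v|$ for all $v$. The function $M$ is definable, and we apply (G2) to $1/(1+M)$.
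\end{proof}

\subsection{Local Equations}

Apply (G4) to $S_{\le k}$. By compactness, we can cover $S_k$ with finitely many open balls $B(z_i,r_i)$ and find analytic maps $g^{(i)}$, defined near the closed balls and vanishing there on $S_{\le k}$, such that $dg^{(i)}$ has rank at least $D-k$ on $S_k\cap B(z_i,r_i)$ outside a set of dimension less than $k$.

For $x\in S_k\cap B(z_i,r_i)$, we call the components of $g^{(i)}$ the \emph{local equations} of the layer at $x$. After rescaling them, there is $r>0$ such that every local equation at $x$ is holomorphic and bounded by $1$ on the complex polydisc of center $x$ and radius $r$, and vanishes at the points of $S_{\le k}$ in that polydisc. For $x\in S_k$ set
\begin{equation}\label{eq:e}
e_k(x)=b_k(x)\,\max_i\Bigl(1-\frac{|x-z_i|}{r_i}\Bigr)_+\min\bigl\{1,\sigma_{D-k}(dg^{(i)}(x))\bigr\},
\end{equation}
where the $i$-th term is zero outside $B(z_i,r_i)$. This function is continuous and definable. By \eqref{eq:dim} its zero set has dimension less than $k$, so it is positive on a dense subset of $S_k$.

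\begin{lem}\label{lem:conn}
There are finitely many nonempty, connected, relatively open sets $O_1,\dots,O_m\subset S_k$ such that, for all small $t>0$, the set $\{e_k\ge t^C\}$ contains every $O_i$, and the union of its connected components that contain some $O_i$ is $t$-dense in $S_k$.
\end{lem}
\begin{proof}
Let $W_1,\dots,W_m$ be the components of $\{e_k>0\}$. Choose a point $o_i\in W_i$ and a connected, relatively open neighborhood $O_i$ of it with closure in $W_i$. Let $\theta_0>0$ be a lower bound for $e_k$ on all the $O_i$. Define $\theta(t)$ as the supremum of the numbers $\theta\le\theta_0$ for which the components of $\{e_k\ge\theta\}$ through $o_1,\dots,o_m$ have a $t$-dense union. By (G1) this function is definable. It is also positive. Indeed, $\bigcup_iW_i$ contains a finite set which is $t$-dense in $S_k$, and each point of that set is joined to some $o_i$ by a path on which $e_k$ has a positive minimum. The claim follows from (G2).
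\end{proof}

\section{Approximate Separation by Gaussian Kernels}\label{sec:ker}

For $q\ge1$ let $K(x,y)=e^{-q|x-y|^2/2}$, and let $\hh$ be its reproducing kernel Hilbert space. For every center $x$, the elements of $\hh$ and their norms are given by
\begin{equation}\label{eq:fock}
f(y)=e^{-q|y-x|^2/2}\sum_{\alpha\in\N^D}a_\alpha(y-x)^\alpha,\qquad
\nor f^2=\sum_\alpha a_\alpha^2\,\alpha!\,q^{-|\alpha|}<\infty ,
\end{equation}
see \cite[Section 4.4]{SC}. By the Cauchy--Schwarz inequality and Cauchy's estimates, $f$ is entire and
\begin{equation}\label{eq:growth}
|f(z)|\le e^{q|\operatorname{Im}z|^2}\nor f,\qquad \nor f_{C^N(\R^D)}\le C_N\,q^{N/2}\nor f .
\end{equation}

\subsection{The Approximate Ideal of a Sample}

Let $\xx=(x_1,\dots,x_m)$ be a list of points, $\KK$ its kernel matrix, and $\KK_x$ the vector with entries $K(x_i,x)$. The estimator of \cite{DRT} with the Tikhonov filter is
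\begin{equation}\label{eq:Y}
Y=\{x\in\R^D\mid F(x)\ge1-\tau\},\qquad F(x)=\KK_x^\top(\KK+m\la)^{-1}\KK_x .
\end{equation}
We shall also use the $D\times D$ matrix
\[
\Gamma(x)=qI-(d\KK_x)^\top(\KK+m\la)^{-1}\,d\KK_x ,
\]
where $d\KK_x$ is the Jacobian matrix of $x\mapsto\KK_x$.

Give $\hh$ the equivalent norm $\nor f_\la^2=\nor f^2+(m\la)^{-1}\sum_if(x_i)^2$, and call its unit ball $\ii$ the \emph{approximate ideal} of $\xx$. By the Woodbury identity, the reproducing kernel for this norm is $K(x,y)-\KK_x^\top(\KK+m\la)^{-1}\KK_y$. Hence
\begin{equation}\label{eq:var}
1-F(x)=\sup_{f\in\ii}f(x)^2,\qquad v^\top\Gamma(x)v=\sup_{f\in\ii}\langle\nabla f(x),v\rangle^2 .
\end{equation}
Let $s_1(x)\ge\dots\ge s_D(x)$ be the square roots of the eigenvalues of $\Gamma(x)$. They are the singular values of the map $f\mapsto\nabla f(x)$ on $(\hh,\nor\cdot_\la)$. In particular, there are $f_1,\dots,f_D\in\ii$ whose gradients at $x$ are orthogonal and have lengths $s_1(x),\dots,s_D(x)$. Moreover, the supremum and the Lipschitz constant of each $s_p$ are at most $C\sup_{f\in\ii}\nor f_{C^2}$.

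\subsection{Local Equations in the Kernel Space}

It may happen that no nonzero function of $\hh$ vanishes on $S$. The next lemma is a substitute for exact separation.

\begin{lem}\label{lem:loc}
Let $g$ be holomorphic and bounded by $1$ on the polydisc of center $x\in\R^D$ and radius $r$, and real at real points. Suppose that $g$ vanishes at the points of a set $A\subset\R^D$ which lie in the polydisc. If $q\ge4/r^2$, there is $f\in\hh$ such that
\[
f(x)=g(x),\qquad\nabla f(x)=\nabla g(x),\qquad \nor f\le2^{D/2},\qquad\sup_A|f|\le Ce^{-cq},
\]
where $c,C$ depend only on $r$ and $D$.
\end{lem}
\begin{proof}
Take $x=0$. The Taylor coefficients of $g$ satisfy $|a_\alpha|\le r^{-|\alpha|}$. Let $P$ be the Taylor polynomial of degree $L=\lfloor qr^2/4\rfloor\ge1$, and let $f(y)=e^{-q|y|^2/2}P(y)$. This function has the required value and gradient. Since $\alpha!\le L^{|\alpha|}$ for $|\alpha|\le L$,
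\[
\sum_{|\alpha|\le L}a_\alpha^2\,\alpha!\,(q/2)^{-|\alpha|}\le\sum_\alpha2^{-|\alpha|}=2^D .
\]
By \eqref{eq:fock} this bounds $\nor f^2$. By Cauchy--Schwarz it also gives $|P(y)|\le2^{D/2}e^{q|y|^2/4}$, so that $|f(y)|\le2^{D/2}e^{-qr^2/16}$ for $|y|\ge r/2$. If $y\in A$ and $|y|<r/2$, then
$|f(y)|\le|P(y)-g(y)|\le\sum_{|\alpha|>L}2^{-|\alpha|}\le Ce^{-cq}$.
\end{proof}

\subsection{From the Sample to the Support}

We next show that a function of $\hh$ which is small on the sample is small on the whole support, singular points included. For $k\ge1$ let $Q=[-1,1]^k$, and let $\xx_k^\circ$ be the set of sample points $x_i\in S_k$ with $b_k(x_i)\ge n^{-1/2}$.

\begin{lem}\label{lem:lift}
The layer $S_k$ is the union of finitely many sets $\phi(Q)$, with $\phi$ analytic near $Q$, such that the following holds for large $n$. For each $\phi$ there is a measure $\mu$ on $Q$, concentrated on $\{b_k\circ\phi\ge n^{-1/2}\}$, whose image under $\phi$ is at most $\rho$, and which satisfies
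\begin{equation}\label{eq:mu}
\mu(E)\ge c\vol_k(E)^C\qquad\text{whenever }\vol_k(E)\ge n^{-c}.
\end{equation}
\end{lem}
\begin{proof}
By (G3) and compactness, $S_k$ is a finite union of analytic images of $Q$. We can discard the maps whose Jacobian $J=\det(d\phi^\top d\phi)^{1/2}$ vanishes identically: their images have dimension less than $k$, so the remaining images have a closed and dense union. For each remaining map put $\omega=\min\{J,b_k\circ\phi\}$. By \eqref{eq:dim}, the zero set of $\omega$ has dimension less than $k$. By (G2), the set $\{\omega\le t\}$ lies within distance $Ct^c$ of that zero set. Hence (G1) gives $\vol_k\{\omega\le t\}\le C_1t^{c_1}$.

By the area formula, the image of the measure $J\,du$ has density $\#\phi^{-1}(y)$ with respect to $\vol_k$. This density is finite almost everywhere, hence essentially bounded by (G1). So, for a small constant $c_2$, the measure $\mu=c_2J\,1_{\{\omega\ge n^{-1/2}\}}du$ has image at most $\rho$. Given $E$, put $t=(\vol_k(E)/2C_1)^{1/c_1}$. Then $\omega>t$ on at least half of $E$, and $\mu(E)\ge c_2t\vol_k(E)/2$ as soon as $t\ge n^{-1/2}$.
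\end{proof}

For each $\phi$, the sample can thus be generated from independent variables $u_i\in Q\cup\{*\}$, with law $\mu$ on $Q$, in such a way that $x_i=\phi(u_i)\in\xx_k^\circ$ whenever $u_i\in Q$. If $c_0>0$ is small, then by \eqref{eq:mu} all subcubes of $Q$ with diameter comparable to $n^{-c_0}$ have mass at least $n^{-1/2}$. A union bound shows that, with probability at least $1-Ce^{-c\sqrt n}$,
\begin{equation}\label{eq:dense}
\phi^{-1}(\xx^\circ_k)\text{ is $n^{-c_0}$-dense in $Q$ for all $k\ge1$ and all $\phi$, and all points of $S_0$ are sampled.}
\end{equation}
For analytic functions much more is true: about $q^d$ samples suffice, with no logarithmic factor.

\begin{prop}\label{prop:norm}
Let $n$ be large, $(\log n)^{-d-1}\le\kappa\le1$ and $n\ge C\kappa^{-C}q^d$. With probability at least $1-C\exp(-c\kappa^Cn)$, for all $k\ge1$ and all $f\in\hh$,
\[
\sup_{S_k}|f|\le e^{\kappa q}\Bigl(\max_{\xx_k^\circ}|f|+2e^{-q}\nor f\Bigr).
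\]
\end{prop}
\begin{proof}
It is enough to treat one set $\phi(Q)$. By \eqref{eq:growth}, $f\circ\phi$ is holomorphic and bounded by $e^q\nor f$ on a fixed complex neighborhood of $Q$. By (P1), there is a polynomial $P$ in $k$ variables, of degree at most $Cq$, with $|f\circ\phi-P|\le e^{-q}\nor f$ on $Q$.

For every polynomial of this degree, (P2) shows that the set
\[
E_P=\bigl\{u\in Q\mid |P(u)|\ge e^{-\kappa q}\textstyle\sup_Q|P|\bigr\}
\]
has volume at least $c\kappa^{2k}$. Hence $\mu(E_P)\ge c\kappa^C$ by \eqref{eq:mu}. These sets form a class of VC dimension at most $Cq^k$. By (P3), with the stated probability each of them contains some $u_i$. For this index,
\[
\sup_Q|f\circ\phi|\le e^{-q}\nor f+e^{\kappa q}|P(u_i)|\le e^{-q}\nor f+e^{\kappa q}\bigl(|f(x_i)|+e^{-q}\nor f\bigr).\qedhere
\]
\end{proof}

\subsection{A Special Case: Analytic Sets}

When $S$ is given by equations alone, the last two subsections already settle the problem.

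\begin{thm}\label{thm:an}
Suppose that $S$ is analytic. Fix a sufficiently large integer $j$, and let $Y_n$ be the estimator \eqref{eq:Y} built from the whole sample with $q=2^{-j}n^{1/d}$, $\tau=e^{-q/j}$ and $\la=\tau^2$. There is $c_j>0$ such that, almost surely for all large $n$,
\[
S\subset Y_n\subset\{x\mid\dist(x,S)\le\exp(-c_jn^{1/d})\}.
\]
\end{thm}
\begin{proof}
Every $f\in\ii$ satisfies $\nor f\le1$ and $|f(x_i)|\le\sqrt n\,\tau$. Since $n=2^{jd}q^d$, Proposition~\ref{prop:norm} applies with $\kappa=1/(4j)$ when $j$ is large. Together with \eqref{eq:dense} and the Borel--Cantelli lemma, it gives $\sup_S|f|\le\tau^{3/4}(\sqrt n+2)\le\sqrt\tau$ for all large $n$. By \eqref{eq:var}, $S\subset Y_n$.

For every $x\in\R^D$ there is a function $g$ as in Lemma~\ref{lem:loc}, with $A=S$ and $r$ independent of $x$, such that $|g(x)|\ge c\min\{1,\dist(x,S)\}^C$. Near $S$ we take one of finitely many defining functions and use (G2). Away from $S$ we take $g=1$. If $j$ is large, a fixed multiple of the function given by the lemma belongs to $\ii$. Hence $1-F(x)\ge c\min\{1,\dist(x,S)\}^{2C}$, which gives the second inclusion.
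\end{proof}

\section{A Pruned Spectral Estimator}\label{sec:alg}

\subsection{Recovering the Layers}

The construction depends on the dimension $d$, the kernel parameter $q$, a target accuracy $\eps\in(0,1)$ and an integer $j$. For $k\ge1$ put
\[
\eps_k=\eps^{\,j^{2k-2}},\qquad\delta_k=\eps_k^{\,j},\qquad\tau_k=\eps_k^{\,j^2}=\eps_{k+1},\qquad\la_k=\tau_k^2 .
\]
Fix a grid of cubes of side $1/\log n$ in $\R^D$. Start from $Z_{d+1}=\emptyset$, and perform the following steps for $k=d,d-1,\dots,1$.
\begin{enumerate}[1)]
\item Let $\xx_k$ be the list of sample points at distance greater than $\eps_{k+1}$ from $Z_{k+1}$. Compute the functions $F$ and $s_{D-k}$ from $\xx_k$, with $\la=\la_k$.
\item Form the set
\[
R_k=\bigl\{y\in\R^D\mid F(y)\ge1-\tau_k,\quad s_{D-k}(y)\ge\delta_k,\quad\dist(y,Z_{k+1})\ge\delta_k\bigr\}.
\]
\item \emph{Keep} a connected component of $R_k$ if the points of $\xx_k$ in it meet at least $(\log n)^{k-1/2}$ grid cubes. Let $Z_k$ be the union of $Z_{k+1}$ and the kept components.
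\end{enumerate}
If $\xx_k$ is empty we put $Z_k=Z_{k+1}$. The output $X(q,\eps,j)$ consists of $Z_1$ and the sample points at distance greater than $\eps$ from $Z_1$.

The first condition in step 2) is the spectral estimator \eqref{eq:Y}. The second cuts it at the singular points of the current layer, and the third cuts it where this layer meets a higher one.

\subsection{Choice of the Parameters}\label{sec:par}

For $1\le j\le J_n=\lfloor\sqrt{\log n}\rfloor$, let $X^{(j)}=X(q^{(j)},\eps^{(j)},j)$, where
\begin{equation}\label{eq:par}
q^{(j)}=2^{-j}n^{1/d},\qquad\eps^{(j)}=\exp\bigl(-q^{(j)}/j^{2d+1}\bigr).
\end{equation}
The unknown dimension is replaced everywhere by the integer $\hat d\in[1,D-1]$ nearest to $\log M_n/\log\log n$, where $M_n$ is the number of grid cubes met by the sample. The index $j$ is selected by Lepski's method \cite{Lepski}: $\hat\jmath$ is the least $j\le J_n$ such that
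\[
d_H(X^{(j)},X^{(j')})\le2\eps^{(j')}\qquad\text{for all }j<j'\le J_n .
\]
Our final estimator is $X_n=X^{(\hat\jmath)}$.

\section{Error Analysis: Upper and Lower Bounds}\label{sec:err}

\subsection{A Deterministic Bound}

Let $N$ be the largest of the integers given by Proposition~\ref{prop:sing} for the different layers.

\begin{prop}\label{prop:det}
There are $j_0$ and $n_0$ with the following property. Let $j\ge j_0$, $n\ge n_0$ and $\eps\le1/(3n)$. Suppose that the sample lies in $S$ and contains $S_0$, and that for every nonempty layer with $k\ge1$ there is a subsample $\xx_k^\circ\subset S_k\cap\{b_k\ge1/n\}$ such that
\begin{enumerate}[i)]
\item $\nor f_{C^N}\le\eps^{-1}\nor f$ for all $f\in\hh$;
\item $\sup_{S_k}|f|\le\eps^{-1}(\max_{\xx_k^\circ}|f|+\tau_d\nor f)$ for all $f\in\hh$;
\item for every $x\in S_k$ and every local equation $g$ at $x$, some $f\in\hh$ has the same gradient as $g$ at $x$ and satisfies $\nor f\le1/(2\eps)$ and $\sup_{S_{\le k}}|f|\le\tau_d$;
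\item $\xx_k^\circ$ is $(1/\log n)$-dense in $S_k$.
\end{enumerate}
Then $d_H(X(q,\eps,j),S)\le\eps$.
\end{prop}

\begin{proof}
We prove by descending induction that $d_H(Z_k,S_{\ge k})\le\eps_k$, both sets being empty for $k=d+1$. Assume the claim for $k+1$. Then $\xx_k$ contains no point of $S_{>k}$, so it lies in $S_{\le k}$. By (G1), $S_{<k}$ meets at most $C(\log n)^{k-1}$ grid cubes. Hence, for large $n$, \emph{every kept component meets $S_k$}. In particular, there is nothing to prove if $S_k$ is empty.

Suppose that $S_k\ne\emptyset$. Let $\ii$ be the approximate ideal of $\xx_k$, and write $s=s_{D-k}$ and $h=\tau_k^{1/4}$. Note that $h=\delta_k^{j/4}$, $\delta_k=\eps_k^j$ and $\eps_k\le\eps$. All comparisons between these quantities below hold once $j_0$ and $n_0$ are large.

Since $1/n>2\eps_{k+1}$, the list $\xx_k$ contains $\xx_k^\circ$. For $f\in\ii$, condition ii) therefore gives $\sup_{S_k}|f|\le\eps^{-1}(\sqrt n\,\tau_k+\tau_d)\le\eps^{-2}\tau_k\le h^2$. By \eqref{eq:var}, it follows that $F\ge1-\tau_k$ on $S_k$, and that
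\begin{equation}\label{eq:small}
|f|\le h^2\quad\text{on }S_k\cup R_k,\qquad\forall f\in\ii .
\end{equation}

\emph{Step 1: the kept components are $\eps_k$-dense in $S_k$.}
If $f$ is as in iii), then $\eps f\in\ii$. By \eqref{eq:var}, for $x\in S_k\cap B(z_i,r_i)$ we get $v^\top\Gamma(x)v\ge c\eps^2|dg^{(i)}(x)v|^2$ for all $v$. Hence $s\ge c\eps\,e_k$ on $S_k$. Also, $\dist(x,Z_{k+1})\ge e_k(x)-\tau_k$ by \eqref{eq:e}. Thus $R_k$ contains the set $\{e_k\ge\eps_k^C\}$ of Lemma~\ref{lem:conn}.

Each $O_i$ contains a $k$-dimensional disc which is open in $S_k$. By iv), the points of $\xx_k^\circ$ in $O_i$ meet at least $c(\log n)^k$ grid cubes. So the component of $R_k$ containing $O_i$ is kept, and Lemma~\ref{lem:conn} with $t=\eps_k$ proves the claim.

\emph{Step 2: $R_k$ stays away from $\Sigma_k$.}
Let $x\in\Sigma_k$. Choose $f_1,\dots,f_{D-k}\in\ii$ with orthogonal gradients at $x$, all of length at least $s(x)$. By i) we can apply Proposition~\ref{prop:sing} to $\eps(f_1,\dots,f_{D-k})$, and \eqref{eq:small} gives
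\[
b_k(x)s(x)\le C\eps^{-1}h^{2c}\le\delta_k^2/4 .
\]
On $R_k$, instead, $b_k\ge\delta_k-\tau_k\ge\delta_k/2$, so that $b_ks\ge\delta_k^2/2$. By i), the functions $s$ and $b_ks$ have Lipschitz constant at most $C/\eps$. Therefore
\begin{equation}\label{eq:away}
\dist(y,\Sigma_k)\ge c\eps\delta_k^2\ge2\delta_k^3\qquad\forall y\in R_k .
\end{equation}

\emph{Step 3: no point of $R_k$ is at distance exactly $h$ from $S_k$.}
Suppose that $y$ is such a point, and let $x$ be a nearest point of $S_k$. By \eqref{eq:away}, $\dist(x,\Sigma_k)\ge\delta_k^3$. So $x$ is a regular point of $S_k$, and the unit vector $\nu=(y-x)/h$ is orthogonal to $T_xS_k$.

Let $f\in\ii$. If $v\in T_xS_k$ is a unit vector, Lemma~\ref{lem:tan} gives $\dist(x+hv,S_k)\le\delta_k^{-C}h^2$. By \eqref{eq:small} and i),
\[
|f(x+hv)|\le C\eps^{-1}\delta_k^{-C}h^2 .
\]
The same bound holds for $v=\nu$, because $x+h\nu=y\in R_k$. Since $|f(x)|\le h^2$, Taylor's formula gives $|\langle\nabla f(x),v\rangle|\le C\eps^{-1}\delta_k^{-C}h$ in both cases. With a larger constant, this holds for every unit vector of $T_xS_k\oplus\R\nu$, a space of dimension $k+1$. By \eqref{eq:var} and the Courant--Fischer formula, $s(x)\le C\eps^{-1}\delta_k^{-C}h$. Hence
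\[
s(y)\le s(x)+C\eps^{-1}h<\delta_k ,
\]
which contradicts $y\in R_k$.

A kept component is connected and meets $S_k$. By Step 3 it lies within distance $h\le\eps_k$ of $S_k$. Together with Step 1, this completes the induction. Finally, the sample points at distance greater than $\eps=\eps_1$ from $Z_1$ belong to the finite set $S_0$, and for large $n$ they include all of it.
\end{proof}

\subsection{Convergence Rates}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $X_n$ be the estimator of Section~\ref{sec:par}. For every distribution satisfying Assumption~\ref{A}, there are $c>0$ and $n_0$ such that, for $n\ge n_0$,
\[
d_H(X_n,S)\le\exp\bigl(-c\,n^{1/d}\bigr)
\]
with probability at least $1-\exp(-n^{1/3})$. In particular, almost surely the bound holds for all large $n$.
\end{thm}
\begin{proof}
We work on the event \eqref{eq:dense}. The maps $\phi$ are Lipschitz, so condition iv) of Proposition~\ref{prop:det} holds for large $n$. It also follows that $c(\log n)^d\le M_n\le C(\log n)^d$, so that $\hat d=d$.

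Let $j_0\le j\le J_n$, where $j_0$ is a large constant, and let $q,\eps$ be given by \eqref{eq:par}. For large $n$, uniformly in $j$, we have $n^{1/(2d)}\le q/j^{2d+1}\le q\le n$. Hence $\eps\le1/(3n)$, and i) follows from \eqref{eq:growth}. Since $\tau_d=e^{-q/j}$, condition iii) follows from Lemma~\ref{lem:loc} with $A=S_{\le k}$.

For ii) we use Proposition~\ref{prop:norm} with $\kappa=j^{-2d-1}$, so that $e^{\kappa q}=1/\eps$. Its hypothesis on $n$ reads $2^{jd}\ge Cj^{C(2d+1)}$, which holds for $j\ge j_0$. Also $2e^{-q}\le\tau_d$. The probability that one of these events fails, for some $j$, is at most
\[
Ce^{-c\sqrt n}+CJ_n\exp\bigl(-cn/(\log n)^C\bigr)\le\exp(-n^{1/3}).
\]

Outside this exceptional event, Proposition~\ref{prop:det} gives $d_H(X^{(j)},S)\le\eps^{(j)}$ for all $j_0\le j\le J_n$. Since $\eps^{(j)}$ increases with $j$, the index $j_0$ passes the test defining $\hat\jmath$. Thus $\hat\jmath\le j_0$, and
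\[
d_H(X_n,S)\le d_H(X^{(\hat\jmath)},X^{(j_0)})+d_H(X^{(j_0)},S)\le3\eps^{(j_0)} .
\]
This is the stated bound. The last claim follows from the Borel--Cantelli lemma.
\end{proof}

\begin{rem}
One can add the sample to $X_n$ and remove all points farther than $2/\log n$ from the sample. By \eqref{eq:dense}, Theorem~\ref{thm:main} is unaffected. The resulting estimator is moreover consistent for every compactly supported distribution, because the sample itself is.
\end{rem}

Analyticity is needed for the exponential rate, but not for the pruning mechanism.

\begin{thm}\label{thm:smooth}
Let $\rho$ satisfy Assumption~\ref{A}, let $\Phi$ be an unknown $C^\infty$ diffeomorphism of $\R^D$, and suppose that we observe $\Phi(x_1),\dots,\Phi(x_n)$. For every sufficiently large integer $j$, almost surely for all large $n$,
\[
d_H\bigl(X(n^{1/j},n^{-j},j),\,\Phi(S)\bigr)\le n^{-j}.
\]
\end{thm}
\begin{proof}
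Transport by $\Phi$ the layers, the sets $\Sigma_k$, $O_i$ and $\xx_k^\circ$, and the local equations. The proof of Proposition~\ref{prop:det} uses the geometry of the support only through Proposition~\ref{prop:sing}, Lemmas~\ref{lem:tan} and~\ref{lem:conn}, and the counts of grid cubes. These statements are preserved, with new constants, because all derivatives of $\Phi$ and $\Phi^{-1}$ are bounded on compact sets. So it is enough to check i)--iv) with $q=n^{1/j}$ and $\eps=n^{-j}$, on the event \eqref{eq:dense}. Conditions i) and iv) follow as before. Note that $\tau_d$ is now a fixed negative power of $n$.

By \eqref{eq:growth}, $\nor{f\circ\Phi\circ\phi}_{C^L(Q)}\le C_Lq^{L/2}\nor f$ for every $L$. By (P4) and \eqref{eq:dense},
\[
\sup_{\Phi(S_k)}|f|\le C_L\Bigl(\max_{\Phi(\xx_k^\circ)}|f|+(n^{-c_0}\sqrt q)^L\nor f\Bigr).
\]
If $j\ge1/c_0$ and $L$ is large in terms of $j$, this gives ii) for large $n$.

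For iii), let $P$ be the Taylor polynomial of degree $L$ of a transported local equation at $x$. Then $|P(y)|\le C_L|y-x|^{L+1}$ on $\Phi(S_{\le k})$. The function $f(y)=e^{-q|y-x|^2/2}P(y)$ has the right gradient, has norm at most $C_L$ by \eqref{eq:fock}, and is bounded by $C_Lq^{-(L+1)/2}$ on $\Phi(S_{\le k})$. Again a large $L$ suffices.
\end{proof}

\subsection{Lower Bounds}

Here an \emph{estimator} is any sequence of measurable maps $A_n$ from samples to nonempty compact sets. A constant estimator is exact on one particular set, so a lower bound must allow the set to move. Assumption~\ref{A} is preserved by analytic diffeomorphisms of $\R^D$, and the next theorem shows that Theorem~\ref{thm:main} is optimal within each of their orbits.

\begin{thm}\label{thm:low}
Let $\rho$ satisfy Assumption~\ref{A}. For every estimator $A_n$ and every $\gamma>0$, there is an analytic diffeomorphism $\Phi$ of $\R^D$, arbitrarily $C^1$-close to the identity, such that, almost surely for all large $n$,
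\[
d_H\bigl(A_n(\Phi(x_1),\dots,\Phi(x_n)),\,\Phi(S)\bigr)>\exp\bigl(-\gamma n^{1/d}\bigr).
\]
\end{thm}
\begin{proof}
Choose orthogonal coordinates $(u,v)\in\R^d\times\R^{D-d}$, centered at a $d$-regular point, in which the tangent space is $\{v=0\}$. For small $r$, the part of $S$ in the box $\{|u|_\infty\le2r,\ |v|\le2r\}$ is the graph of a $1$-Lipschitz map bounded by $r/4$. Fix a unit vector $w\in\R^{D-d}$. For an analytic function $\xi$ on $\R^d$, consider the diffeomorphism
\[
\Phi_\xi(u,v)=(u,v+\xi(u)w).
\]
Call $\xi$ \emph{admissible} if $|\xi|\le r/4$ and $|\nabla\xi|\le r$ everywhere. In this case the part of $\Phi_\xi(S)$ in $\{|u|_\infty\le2r,\ |v|\le r\}$ is a $2$-Lipschitz graph of height at most $r/2$. So, for admissible $\xi,\xi'$,
\begin{equation}\label{eq:graph}
d_H(\Phi_\xi(S),\Phi_{\xi'}(S))\le t\le r/2\quad\Longrightarrow\quad\sup_{[-r,r]^d}|\xi-\xi'|\le3t .
\end{equation}

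Let $(\varphi_\alpha)_{\alpha\in\N^d}$ be the cosine basis of $[-r,r]^d$, orthonormal for the uniform probability, and put $\theta=\gamma/(2d)$. Take $\xi=\sum_\alpha e^{-\theta|\alpha|}G_\alpha\varphi_\alpha$, where the $G_\alpha$ are standard Gaussian variables, independent of each other and of the sample. Almost surely $\xi$ is periodic and analytic on $\R^d$. It is admissible with positive probability, since a centered Gaussian measure on a separable Banach space charges every ball around the origin.

Fix $n$ and condition on the points $x_i=(u_i,v_i)$. There are more than $n$ indices with $|\alpha|_\infty\le n^{1/d}$. Hence there is a unit vector $(\beta_\alpha)$, supported on these indices, such that $\zeta=\sum_\alpha e^{-\theta|\alpha|}\beta_\alpha\varphi_\alpha$ vanishes at $u_1,\dots,u_n$. By orthonormality, $\sup_{[-r,r]^d}|\zeta|\ge\exp(-\gamma n^{1/d}/2)$.

Write $\xi=\xi_0+G\zeta$, where $G=\sum_\alpha\beta_\alpha G_\alpha$ is standard Gaussian and independent of $\xi_0$. Given $\xi_0$, the observations $\Phi_\xi(x_i)$ do not depend on $G$, and neither does $A_n$. Let $t_n=\exp(-\gamma n^{1/d})$. By \eqref{eq:graph}, for large $n$, the values of $G$ for which $\xi$ is admissible and $d_H(A_n,\Phi_\xi(S))\le t_n$ lie in an interval of length $6\sqrt{t_n}$. This event therefore has probability at most $6\sqrt{t_n}$, which is summable. By the Borel--Cantelli lemma and Fubini's theorem, the conclusion holds for almost every admissible $\xi$.
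\end{proof}

Finally, we show that condition c) cannot be dropped. Suppose that $\rho$ satisfies a) and b), and has a bounded density near a free boundary point. In analytic coordinates there, $S=\{(u',u_k,0)\mid u_k\ge0\}$. Fix an integer $m\ge1$ and small $r,t_0>0$. For $0\le t\le t_0$, let $S^t$ be obtained from $S$ by removing the points with $u_k<t(r^2-|u'|^2)_+^{m+1}$. This is a $C^m$ displacement of the free boundary, and $S^t$ is again compact and semianalytic. Let $\rho_t$ be $\rho$ conditioned on $S^t$.

\begin{prop}\label{prop:free}
For every estimator $A_n$, the set of $t$ such that $n\,d_H(A_n,S^t)\to0$ in probability under $\rho_t$ has Lebesgue measure zero.
\end{prop}
\begin{proof}
We use Le Cam's two-point argument. For $t'=t+1/n$ we have $S^{t'}\subset S^t$, $\rho(S^t\setminus S^{t'})\le C/n$ and $d_H(S^t,S^{t'})\ge3c_1/n$ for some $c_1>0$. The first two facts give $\rho_t^{\otimes n}\ge c\,\rho_{t'}^{\otimes n}$. Hence the probabilities $p_n(t)=\rho_t^{\otimes n}\{d_H(A_n,S^t)>c_1/n\}$ satisfy $p_n(t)\ge c(1-p_n(t'))$, so that $p_n(t)+p_n(t')\ge c$.

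Let $T$ be the set on which $p_n\to0$. Integrating over $T\cap(T-1/n)$ gives
\[
c\vol_1\bigl(T\cap(T-1/n)\bigr)\le2\int_Tp_n(t)\,dt .
\]
The left side tends to $c\vol_1(T)$, and the right side tends to $0$.
\end{proof}

\section{Some Perspectives}\label{sec:per}

\subsection{Exact and Approximate Separation}

Exact separation by a fixed kernel is the hypothesis behind the consistency theorem of \cite{DRT}. Our rates rest on a quantitative variant of it. The kernel space must contain approximate local equations of the support, as in Lemma~\ref{lem:loc}. It must also be small enough for the sample to control it, as in Proposition~\ref{prop:norm}. A Gaussian kernel of width proportional to $n^{-1/(2d)}$ meets both requirements with exponentially small errors.

\subsection{Limitations and Open Questions}

We have assumed exact data. Our constants depend on \L ojasiewicz exponents of the support and are not explicit. By Theorem~\ref{thm:low}, the constant $c$ in \eqref{eq:main} cannot be the same for all sets. The functions $F$ and $\Gamma$ are computed by linear algebra on the kernel matrix, but the regularization parameter is exponentially small, so high precision is required. We make no claim about the cost of finding the connected components in step 3).

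It is natural to ask whether Theorem~\ref{thm:main} extends to subanalytic sets, which include all analytic images of a cube. Such a set need not satisfy any analytic equation near a singular point, so Step 1 in the proof of Proposition~\ref{prop:det} would need a new idea. We also leave open the exact exponent in Theorem~\ref{thm:smooth} when $\Phi$ has finitely many derivatives.

\appendix

\section{Auxiliary Results}

\subsection{Analytic Geometry}

A set or function is called \emph{definable} if it is globally subanalytic. This class contains the semialgebraic sets, the bounded semianalytic sets, and the restrictions to a closed ball or cube of functions analytic near it. It is stable under definitions by first-order formulas. See \cite{BM88,DM,Loj} for (G1)--(G3).

\begin{enumerate}[(G1)]
\item A definable set is locally connected and has finitely many connected components, which are path connected. In a definable family, the components of the members again form a definable family, and their number is bounded. If $A\ne\emptyset$ is definable, then $\dim(\overline A\setminus A)<\dim A$. A bounded definable set of dimension $k$ is covered by $Ct^{-k}$ balls of radius $t\le1$. A definable set of dimension at most $k-2$ does not disconnect a $k$-dimensional ball. The regular points of a semianalytic set are dense in it, and the set of $k$-regular points and its closure are semianalytic.

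\item (\L ojasiewicz inequalities.) If $\psi,\chi$ are continuous definable functions on a compact set, and $\chi$ vanishes wherever $\psi$ does, then $|\chi|\le C|\psi|^c$. A positive definable function $\theta$ on an interval $(0,t_0)$ satisfies $\theta(t)\ge t^C$ for small $t$.

\item (Hironaka's uniformization theorem, \cite[Theorem 0.1]{BM88}.) A compact semianalytic set of dimension $k$ is the image of a compact analytic manifold of dimension $k$ under an analytic map.

\item Let $A$ be semianalytic of dimension at most $k$. Near each point there is an analytic map $g$ vanishing on $A$, such that $dg$ has rank at least $D-k$ on $A$ outside a set of dimension less than $k$.

Indeed, $A$ lies locally in an analytic set of dimension at most $k$ \cite{Loj}, whose complexification has complex dimension at most $k$. By Cartan's coherence theorem, finitely many functions, which can be taken real, generate the ideal of the complexification at all nearby points \cite{Nar}. They have the required rank off its singular locus, which has dimension less than $k$.

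\item (Uniform Chevalley estimate, at first order.) Let $A$ be compact and semianalytic. There is $N$ such that, for every $x\in A$ and every polynomial $P$ with $P(y)=O(|y-x|^N)$ as $y\to x$ in $A$, some analytic function vanishing on $A$ near $x$ has the same differential as $P$ at $x$.

This is due to Bierstone and Milman. Closed semianalytic sets have the composite function property \cite{BM82}, which is equivalent to a Chevalley estimate uniform on compact sets \cite[Theorem 1.13]{BM98}. Thus, for some $N$ independent of $x$, the polynomial $P$ belongs to the formal local ideal of $A$ at $x$, modulo the square of the maximal ideal. For semianalytic sets, the formal local ideal is generated by the analytic germs vanishing on $A$; see \cite[Section 1]{BM98}.
\end{enumerate}

\subsection{Polynomials and Random Samples}

Here $Q=[-1,1]^k$.

\begin{enumerate}[(P1)]
\item (Bernstein.) A function which is holomorphic and bounded by $M$ on a fixed complex neighborhood of $Q$ is within $CMe^{-cL}$, on $Q$, of a polynomial of degree at most $L$.

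\item (Remez inequality, \cite{BG}.) If a polynomial of degree $L$ satisfies $|P|\le1$ on $Q$ outside a set of relative volume $\theta\le1/2$, then $\sup_Q|P|\le\exp(CL\theta^{1/(2k)})$.

\item (Net theorem, \cite{BEHW}.) Consider a class of sets of VC dimension at most $V$, each of probability at least $p$. If $n\ge CVp^{-1}\log(2/p)$, then $n$ independent points meet every set of the class with probability at least $1-2e^{-cpn}$. As $P$ ranges over a vector space of functions of dimension $m$ and $t$ over $\R$, the sets $\{|P|\ge t\}$ have VC dimension at most $Cm$.

\item (Local polynomial reproduction, \cite[Chapter 3]{Wendland}.) For each $L$, if $U\subset Q$ is $t$-dense in $Q$ with $t$ small enough, then $\sup_Q|f|\le C_L(\sup_U|f|+t^L\nor f_{C^L(Q)})$ for all $f\in C^L(Q)$.
\end{enumerate}

\end{document}
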